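\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{bm}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\bth}{\bm{\theta}}
\newcommand{\ths}{\bm{\theta}^{*}}
\newcommand{\bps}{\bm{\psi}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\pw}{p_{\bm{w}}}
\newcommand{\Lw}{L_{\bm{w}}}
\newcommand{\Es}{\mathrm{E}_{\bm{\theta}^{*}}}
\newcommand{\Ps}{\mathrm{Pr}_{\bm{\theta}^{*}}}

\begin{document}

\title{A Short Proof of the Validity of Universal Composite Likelihood Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet[arXiv:2009.00848]{Nguyen2020} showed that composite likelihood
ratios yield confidence sets and tests that are valid in finite samples
for any choice of estimator, in both batch and sequential settings. We
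give a short proof of all of these results. The composite ratio of one
observation is a geometric mean of ordinary likelihood ratios, and so
is at most their arithmetic mean. This gives a single expectation bound,
from which the batch and the sequential guarantees both follow by
substitution and Markov's inequality. No auxiliary densities,
H\"older inequality, or martingale theorems are needed.
\end{abstract}

\section{Introduction}

Consider independent copies $\bX_{1},\bX_{2},\dots$ of a random vector
$\bX\in\mathbb{R}^{d}$, whose probability density or mass function
(PDF, in either case) is the member $p(\bx;\ths)$ of a family indexed
by $\bth\in\Theta\subseteq\mathbb{R}^{q}$. Write $\Es$ and $\Ps$ for
the corresponding expectation and probability. Divide the first $2n$
observations into the halves
$\mathbf{X}_{n}^{0}=(\bX_{1},\dots,\bX_{n})$ and
$\mathbf{X}_{n}^{1}=(\bX_{n+1},\dots,\bX_{2n})$, and let
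$\tilde{\bth}_{n}^{k}\in\Theta$ be an arbitrary estimator computed from
$\mathbf{X}_{n}^{k}$ alone. With $L$ denoting the likelihood, the
universal inference of \citet{Wasserman2020} rests on the bound
\begin{equation}
\Es\left[\frac{L(\tilde{\bth}_{n}^{1-k};\mathbf{X}_{n}^{k})}
{L(\ths;\mathbf{X}_{n}^{k})}\right]\le1,\qquad k\in\{0,1\}.
\label{eq:universal}
\end{equation}

When $L$ is intractable, it is often replaced by a composite likelihood
(CL), which is a weighted product of marginal and conditional PDFs; see
\citet{Lindsay1988} and \citet{Varin2011}. \citet{Nguyen2020} proved
that (\ref{eq:universal}) holds for every CL whose weights sum to one,
and obtained five propositions on batch and sequential inference. That
proof splits the joint PDF into fractional powers, refactorizes each
power to build two families of auxiliary $d$-variate PDFs, and applies
the generalized H\"older inequality. The sequential results further use
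a supermartingale argument, the inequality of \citet{Ville1939}, and a
lemma of \citet{Howard2021} on random times. The subsequent paper of
\citet{Nguyen2021} refers to the same proof, and we know of no other.

Here we prove the CL version of (\ref{eq:universal}) and all five
propositions by a shorter route. There are two savings. First, we bound
the CL ratio by a sum before integrating. Each term of the sum involves
only one marginal or conditional PDF, so the joint PDF never has to be
written down or factorized. Second, substituting $\ths$ for the estimator
makes the ratio of an observation equal to one. Sample splitting and
stopping are therefore both just choices of estimator, and one lemma
covers the two settings. The only inequalities that we use are Markov's
and that of the arithmetic and geometric means.

These ingredients are not new. The cancellation in (\ref{eq:cancel})
below is the conditional form of the one used by \citet{Wasserman2020}.
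Averages and sequential products of non-negative variables with mean at
most one, and the domination of their geometric mean by their arithmetic
mean, appear in \citet{Vovk2021}. The inequality of the means is also
the usual first step in proving H\"older's inequality, and freezing a
process when it first reaches a threshold is the classical idea behind
the inequality of \citet{Ville1939}. Our contribution is only the
simplified argument.

Section 2 states the results, Section 3 proves them, and the Appendix
contains proofs of the two elementary inequalities.

\section{Main results}

For $A\subseteq\{1,\dots,d\}$, let $\bx_{A}$ collect the coordinates of
$\bx$ with indices in $A$. Fix pairs $(A_{j},B_{j})$, $j=1,\dots,m$, of
disjoint subsets of $\{1,\dots,d\}$ with $A_{j}\ne\emptyset$, and weights
$w_{j}>0$ with $\sum_{j}w_{j}=1$. The CLs of one observation and of one
half of the sample are
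\[
\pw(\bx;\bth)=\prod_{j=1}^{m}p(\bx_{A_{j}}\mid\bx_{B_{j}};\bth)^{w_{j}}
\quad\text{and}\quad
\Lw(\bth;\mathbf{X}_{n}^{k})=\prod_{i=kn+1}^{kn+n}\pw(\bX_{i};\bth),
\]
where a factor with $B_{j}=\emptyset$ is a marginal PDF. This is the
general CL of \citet{Nguyen2020}: the $w_{j}$ list those of the
normalized weights $\alpha_{S}/\gamma$ and $\beta_{T}/\gamma$ of that
paper that are not zero.

As usual, PDFs are finite and jointly measurable in $(\bx,\bth)$,
estimators are measurable, and integrals are sums in the discrete case.
Where a conditional PDF is undefined, it may be taken to be any PDF or
to be zero. A PDF gives no mass to its own zero set, so
$\pw(\bX_{i};\ths)>0$ for all $i$, almost surely. We work on this event,
and the convention adopted for division by zero is then immaterial.

Let $\alpha\in(0,1]$. The split and swapped CL ratio statistics are
\[
U_{n}^{k}(\bth)=\frac{\Lw(\tilde{\bth}_{n}^{1-k};\mathbf{X}_{n}^{k})}
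{\Lw(\bth;\mathbf{X}_{n}^{k})}
\quad\text{and}\quad
\bar{U}_{n}(\bth)=\frac{U_{n}^{0}(\bth)+U_{n}^{1}(\bth)}{2},
\]
and they define the confidence sets
\[
C_{n}^{\alpha}=\{\bth\in\Theta:U_{n}^{0}(\bth)\le1/\alpha\}
\quad\text{and}\quad
\bar{C}_{n}^{\alpha}=\{\bth\in\Theta:\bar{U}_{n}(\bth)\le1/\alpha\}.
\]
The propositions below are due to \citet{Nguyen2020} and keep their
original numbers. We include the key expectation bound, which is Lemma 1
of that paper, in the first of them.

\begin{prop}
\label{prop:sets}
For all $\ths\in\Theta$, $n\in\mathbb{N}$, and $k\in\{0,1\}$, we have
$\Es[U_{n}^{k}(\ths)]\le1$. Moreover,
\[
\Ps(\ths\in C_{n}^{\alpha})\ge1-\alpha
\quad\text{and}\quad
\Ps(\ths\in\bar{C}_{n}^{\alpha})\ge1-\alpha.
\]
\end{prop}

To test $\mathrm{H}_{0}:\ths\in\Theta_{0}$, where
$\Theta_{0}\subseteq\Theta$, let $\hat{\bth}_{n}^{k}$ maximize
$\Lw(\,\cdot\,;\mathbf{X}_{n}^{k})$ over $\Theta_{0}$, and put
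\[
V_{n}^{k}=U_{n}^{k}(\hat{\bth}_{n}^{k})
\quad\text{and}\quad
\bar{V}_{n}=\frac{V_{n}^{0}+V_{n}^{1}}{2}.
\]
The split test rejects when $V_{n}^{0}>1/\alpha$, and the swapped test
rejects when $\bar{V}_{n}>1/\alpha$.

\begin{prop}
\label{prop:tests}
Both tests have level $\alpha$: for all $\ths\in\Theta_{0}$ and
$n\in\mathbb{N}$,
\[
\Ps(V_{n}^{0}>1/\alpha)\le\alpha
\quad\text{and}\quad
\Ps(\bar{V}_{n}>1/\alpha)\le\alpha.
\]
\end{prop}

\subsection{Always-valid inference}

Now suppose that the observations are revealed one at a time. Let
$\tilde{\bth}_{i-1}\in\Theta$ be any estimator computed from
$\bX_{1},\dots,\bX_{i-1}$, with $\tilde{\bth}_{0}$ a constant, and set
\[
R_{n}(\bth)=\frac{\prod_{i=1}^{n}\pw(\bX_{i};\tilde{\bth}_{i-1})}
{\prod_{i=1}^{n}\pw(\bX_{i};\bth)}
\quad\text{and}\quad
M_{n}=R_{n}(\hat{\bth}_{n}^{0}).
\]
The running test rejects $\mathrm{H}_{0}$ at the time
$\nu=\inf\{n\ge1:M_{n}>1/\alpha\}$, where $\inf\emptyset=\infty$.

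\begin{prop}
\label{prop:running}
For all $\ths\in\Theta_{0}$, we have $\Ps(\nu<\infty)\le\alpha$.
\end{prop}

The associated $p$-values are $P_{n}=1/M_{n}$ and the running minimum
$\tilde{P}_{n}=\min_{s\le n}P_{s}$. They may be read off at any time,
however it is chosen.

\begin{prop}
\label{prop:pvalues}
Let $N$ be any $\mathbb{N}$-valued random variable, which need not be a
stopping time. For all $\ths\in\Theta_{0}$ and $\alpha\in[0,1]$,
\[
\Ps(P_{N}\le\alpha)\le\alpha
\quad\text{and}\quad
\Ps(\tilde{P}_{N}\le\alpha)\le\alpha.
\]
\end{prop}

Lastly, the sets $D_{n}^{\alpha}=\{\bth\in\Theta:R_{n}(\bth)\le1/\alpha\}$
and $\tilde{D}_{n}^{\alpha}=\bigcap_{s\le n}D_{s}^{\alpha}$ form
confidence sequences.

\begin{prop}
\label{prop:sequences}
For all $\ths\in\Theta$,
\[
\Ps(\forall n:\ths\in D_{n}^{\alpha})\ge1-\alpha
\quad\text{and}\quad
\Ps(\forall n:\ths\in\tilde{D}_{n}^{\alpha})\ge1-\alpha.
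\]
\end{prop}

\section{Proofs}

All five propositions come from the next lemma. Since $\ths$ is a fixed
constant, the functions $\bps_{i}$ in its statement are allowed to
involve it.

\begin{lem}
\label{lem:main}
For each $i$, let $\bps_{i}\in\Theta$ be a measurable function of
$\bX_{1},\dots,\bX_{i-1}$. Then, for every $n$,
\[
W_{n}=\prod_{i=1}^{n}\frac{\pw(\bX_{i};\bps_{i})}{\pw(\bX_{i};\ths)}
\quad\text{satisfies}\quad\Es[W_{n}]\le1.
\]
\end{lem}

\begin{proof}
Fix $\bps\in\Theta$ and let
$\rho_{j}=p(\bX_{A_{j}}\mid\bX_{B_{j}};\bps)/p(\bX_{A_{j}}\mid\bX_{B_{j}};\ths)$.
Given $\bX_{B_{j}}$, the denominator is the PDF of $\bX_{A_{j}}$. It
therefore cancels upon integration over the set where it is positive,
and
\begin{equation}
\Es[\rho_{j}\mid\bX_{B_{j}}]\le
\int p(\bx_{A_{j}}\mid\bX_{B_{j}};\bps)\,\mathrm{d}\bx_{A_{j}}\le1.
\label{eq:cancel}
\end{equation}
Hence
\begin{equation}
\Es\left[\frac{\pw(\bX;\bps)}{\pw(\bX;\ths)}\right]
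=\Es\Bigg[\prod_{j=1}^{m}\rho_{j}^{w_{j}}\Bigg]
\overset{\text{(i)}}{\le}\sum_{j=1}^{m}w_{j}\Es[\rho_{j}]
\overset{\text{(ii)}}{\le}1,
\label{eq:onestep}
\end{equation}
where (i) is the inequality of the means (Lemma \ref{lem:means}) and
(ii) follows by taking expectations in (\ref{eq:cancel}).

Conditioning on $\bX_{1},\dots,\bX_{n-1}$ fixes $W_{n-1}$ and $\bps_{n}$,
and leaves the law of $\bX_{n}$ unchanged. Thus (\ref{eq:onestep}) gives
$\Es[W_{n}]\le\Es[W_{n-1}]\le\dots\le W_{0}=1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sets}}

Take $\bps_{i}=\ths$ for $i\le n$ and $\bps_{i}=\tilde{\bth}_{n}^{0}$
for $i>n$. The first $n$ factors of $W_{2n}$ equal one, so
$W_{2n}=U_{n}^{1}(\ths)$, and Lemma \ref{lem:main} gives
$\Es[U_{n}^{1}(\ths)]\le1$. Exchanging the two halves gives
$\Es[U_{n}^{0}(\ths)]\le1$, and averaging gives
$\Es[\bar{U}_{n}(\ths)]\le1$. Both coverage bounds now follow from
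Markov's inequality (Lemma \ref{lem:markov}).

\subsection{Proof of Proposition \ref{prop:tests}}

If $\ths\in\Theta_{0}$, then
\begin{equation}
\Lw(\hat{\bth}_{n}^{k};\mathbf{X}_{n}^{k})\ge\Lw(\ths;\mathbf{X}_{n}^{k})>0,
\label{eq:maximizer}
\end{equation}
and so $V_{n}^{k}\le U_{n}^{k}(\ths)$ for both $k$. Rejection by the
split test thus implies $\ths\notin C_{n}^{\alpha}$, and rejection by
the swapped test implies $\ths\notin\bar{C}_{n}^{\alpha}$. By
Proposition \ref{prop:sets}, each has probability at most $\alpha$.

\subsection{Proof of Proposition \ref{prop:running}}

For any $\ths\in\Theta$, let $\tau=\inf\{n\ge1:R_{n}(\ths)\ge1/\alpha\}$.
Take $\bps_{i}=\tilde{\bth}_{i-1}$ for $i\le\tau$ and $\bps_{i}=\ths$
for $i>\tau$. Lemma \ref{lem:main} applies, because
$\bX_{1},\dots,\bX_{i-1}$ determine whether $\tau<i$. All factors after
time $\tau$ equal one, so $\tau\le n$ implies
$W_{n}=R_{\tau}(\ths)\ge1/\alpha$. Markov's inequality gives
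$\Ps(\tau\le n)\le\alpha$, and letting $n\to\infty$ yields
\begin{equation}
\Ps(\exists n:R_{n}(\ths)\ge1/\alpha)\le\alpha.
\label{eq:crossR}
\end{equation}
If $\ths\in\Theta_{0}$, then $M_{n}\le R_{n}(\ths)$ for all $n$, by
(\ref{eq:maximizer}). Therefore
\begin{equation}
\Ps(\nu<\infty)\le\Ps(\exists n:M_{n}\ge1/\alpha)\le\alpha.
\label{eq:crossM}
\end{equation}

\subsection{Proof of Proposition \ref{prop:pvalues}}

For $\alpha>0$, each of the events $P_{N}\le\alpha$ and
$\tilde{P}_{N}\le\alpha$ implies that $M_{n}\ge1/\alpha$ for some $n$,
so (\ref{eq:crossM}) applies. The case $\alpha=0$ follows by letting
$\alpha\downarrow0$.

\subsection{Proof of Proposition \ref{prop:sequences}}

If either sequence ever excludes $\ths$, then $R_{n}(\ths)>1/\alpha$ for
some $n$. By (\ref{eq:crossR}), this has probability at most $\alpha$.

\section*{Appendix}

\subsection*{Technical requirements}

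For completeness, we prove the two classical inequalities used above.

\begin{lem}[Inequality of the means]
\label{lem:means}
If $t_{1},\dots,t_{m}\in[0,\infty)$, $w_{j}>0$, and $\sum_{j}w_{j}=1$,
then $\prod_{j}t_{j}^{w_{j}}\le\sum_{j}w_{j}t_{j}$.
\end{lem}

\begin{proof}
The claim is clear if some $t_{j}=0$. Otherwise, put
$a=\sum_{j}w_{j}t_{j}$. Since $\log u\le u-1$, we have
$\sum_{j}w_{j}\log(t_{j}/a)\le\sum_{j}w_{j}(t_{j}/a-1)=0$. Now
exponentiate.
\end{proof}

\begin{lem}[Markov's inequality]
\label{lem:markov}
If $Y\ge0$, $\mathrm{E}[Y]\le1$, and $\alpha>0$, then
$\mathrm{Pr}(Y\ge1/\alpha)\le\alpha$.
\end{lem}

\begin{proof}
Take expectations in $\mathbf{1}\{Y\ge1/\alpha\}\le\alpha Y$.
\end{proof}

Both proofs are standard. The first is usually attributed to P\'olya;
see \citet{Hardy1952}.

\end{document}
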